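# Newton Steps with Vector Messages: Nearly Tight Round Bounds for Coordinate-Free Algorithms on Grids and Stars

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many communication rounds one Newton step of consensus optimization takes when a link carries $O(d)$ real numbers per round, where $d$ is the dimension. The $N$ private Hessians are arbitrary positive semidefinite matrices, and $\kappa$ is the ratio of their common upper bound to a lower bound on their average. On a square grid, accelerated gradient methods take $O(\sqrt{N\kappa})$ rounds, and exchanging Hessians takes $O(\sqrt N+d)$. We give a randomized algorithm that takes $\sqrt N+\min\{\sqrt{N\kappa},\,\kappa^{1/4}\sqrt d,\,d\}$ rounds, up to logarithmic factors. We prove a matching lower bound for all coordinate-free (rotation-equivariant) algorithms, a class that contains ours. On a star, the corresponding complexity is $1+\min\{\sqrt\kappa,(\kappa d/N)^{1/3},d\}$. Both lower bounds follow from one inequality that holds on every connected graph.**

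***Index Terms*—consensus optimization, second-order method, round complexity, preconditioning.**

## I. Introduction

In consensus optimization, the nodes of a network minimize the sum of their private costs by exchanging messages with their neighbors. A node can often afford to compute its Hessian, while a link can only afford to carry a vector. This paper asks how much Hessians can help under such a budget.

For first-order methods, the benchmark is $O(D\sqrt\kappa)$ rounds per constant reduction of the error, where $D$ is the diameter. This is optimal in the worst case for methods restricted by a span condition [2], even if the span is enlarged by local Hessians and their inverses [3]. These lower bounds let the dimension grow freely and do not measure link capacity.

Existing second-order methods follow several routes. SoPro [1], ESOM [4] and DQM [5] keep the Hessians local and send vectors. SoPro converges quickly in experiments on random geometric graphs, but the guarantees for these methods do not improve on the first-order benchmark. Newton-Raphson Consensus [6] sends whole Hessians, which costs order $d$ rounds of vector messages. Other methods exploit statistical similarity of the costs [7], [8], or learn the Hessians gradually to obtain fast local rates [9].

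The closest work to ours is by Ghadiri et al. [10]. They solve least-squares problems through a coordinator with $\tilde O(Nd+d^2)$ numbers in total. A single link may carry order $d^2$ of these numbers, so their bound does not give fewer than order $d$ rounds.

In this paper, we show that iterating with gradients and exchanging Hessians can both be polynomially suboptimal on the same problem class. We develop a Load-Capped Preconditioning algorithm, referred to as LoCaP, for solving a Newton system, or equivalently a quadratic consensus problem. The contributions are as follows:

1) On a square grid, LoCaP takes $\tilde O(\sqrt N+\kappa^{1/4}\sqrt d)$ rounds, with no similarity assumption on the Hessians. When $d=\kappa=N$, this is $\tilde O(N^{3/4})$, whereas both classical bounds are of order $N$.
2) For coordinate-free algorithms on any connected graph, we prove a lower bound in terms of the sizes, boundaries and distance of two node sets.
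3) Up to logarithmic factors, these results determine the coordinate-free round complexity for all $N$, $d$ and $\kappa$ on square grids and stars. They also determine it, with high probability, on planar random geometric graphs with radius of the order of the connectivity threshold.
4) If the private Hessians have bounded rank, a Newton step on the grid costs the same number of rounds as a gradient step, up to logarithmic factors.

LoCaP borrows block leverage sketching from [10], a decreasing chain of regularizers from [11], and standard mesh algorithms from [12]. Its new element is a rule, modeled on the Calderón–Zygmund decomposition, that silences any region whose boundary cannot carry its sketch. On the star, the cube root in the upper bound is the familiar balance between sampling and full gradients (cf. [13]), so the main novelty there is the lower bound.

Known matrix-vector lower bounds, such as [14], [15], count queries. Ours must count rounds while allowing a number of vectors proportional to the dimension. Like [14], it uses the invariance of the unexplored part of a random matrix. It also uses a mean-value property of Haar resolvents that is classical in random scattering theory [16].

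Section II states the problem and the model, and Section III develops LoCaP. Section IV analyzes it, Section V establishes its optimality, and Section VI concludes. Proofs are in the Appendix.

*Notation:* We write $\|x\|_A^2=x^TAx$, $\|\cdot\|_F$ for the Frobenius norm, and $A^*$ for the adjoint. For a node set $\mathcal A$, $\partial\mathcal A$ is the set of links with exactly one end in $\mathcal A$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(2Nd\kappa)$.

## II. Problem Formulation

### A. Newton Systems over Networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge3$ nodes and diameter $D$. Node $i$ holds a symmetric matrix $H_i\in\mathbb R^{d\times d}$ and a vector $b_i\in\mathbb R^d$. The nodes wish to solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad\sum_{i\in\mathcal V}\Big(\frac12x^TH_ix-b_i^Tx\Big).\tag{1}$$

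Let $H=\sum_iH_i$ and $b=\sum_ib_i$.

**Assumption 1.** *There are known constants $M\ge\mu>0$ such that $0\preceq H_i\preceq MI$ for all $i\in\mathcal V$ and $H\succeq N\mu I$.*

As in [1], positive curvature is required only of the sum. Let $\kappa=M/\mu$ and $x^\star=H^{-1}b$. We call $x$ an *$\epsilon$-solution* if $\|x-x^\star\|_H\le\epsilon\|x^\star\|_H$.

**Example 1.** *For private costs $f_i$, take $H_i=\nabla^2f_i(x)$ and $b_i=\nabla f_i(x)$. Then $-x^\star$ is the Newton direction of $\sum_if_i$ at $x$. In unregularized logistic regression with $p$ samples per node, each $H_i$ has rank at most $p$.*

### B. Communication Model

The graph is known, arithmetic is exact, and local computation is free. Each node has a private supply of independent standard Gaussian vectors and scalars. In one round, it sends each neighbor one *vector* in $\mathbb R^d$ and at most $d$ *scalars*. These are measurable functions of its data, its randomness and all messages it has received. The cost per round is thus at most twice that of SoPro.

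**Definition 1.** *An algorithm is coordinate-free if the following holds for every node $i$ and every orthogonal matrix $O$. Replace $H_i$ by $OH_iO^T$, and multiply $b_i$,* the node's *Gaussian vectors and all its received vectors by $O$. Then every vector that the node sends or outputs is multiplied by $O$, and every scalar that it sends is unchanged.*

With zero initialization, this class contains accelerated gradient and conjugate gradient methods, ESOM, DQM, and SoPro with proximal matrices that are multiples of $I$. It permits arbitrary spectral functions of local Hessians and Gaussian sketches. It also permits exchanging Hessians in $O(D+d)$ rounds, by pipelining their products with $d$ random vectors. It excludes coordinatewise compression.

Let $T^\star(\mathcal G,d,\kappa)$ be the least $T$ for which some coordinate-free algorithm, on every instance satisfying Assumption 1, gives all nodes a $\frac12$-solution within $T$ rounds with probability at least $2/3$.

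## III. LoCaP: Load-Capped Preconditioning Algorithm

This section treats the star and the $\ell\times\ell$ grid, where $N=\ell^2$. We may take $\ell$ to be a power of two. Otherwise, each node simulates at most four nodes of a larger grid, with zero data at the added nodes. This changes $N$, $\kappa$ and the round count by constant factors. A *dyadic square* is a square obtained by repeatedly quartering the grid, including the whole grid and single nodes.

We seek a preconditioner $P=YY^T+2\lambda I$ that approximates $H+\lambda I$ for a small $\lambda$. Node $i$ contributes columns of $Y$ that are Gaussian with covariance proportional to $H_i$. It needs to contribute about $\operatorname{tr}((H+\lambda I)^{-1}H_i)$ columns, a quantity that we estimate by a score $s_i$.

The scores add up to $O(d)$, but they may be concentrated in a region with a short boundary. The key observation is that such a region has few nodes, and hence little total curvature. Its Hessians can therefore be absorbed into $\lambda I$. Given a budget $B\ge1$, we define the *silenced set* $\mathcal S$ as follows:

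- On the star, $\mathcal S=\{i:s_i>B\}$.
- On the grid, a dyadic square of side $q$ is *overloaded* if its scores sum to more than $Bq$. The set $\mathcal S$ is the union of all overloaded squares.

To *install* $P$ means to leave each node $i$ with a matrix $C_i$ such that

$$P^{-1}=\frac1{2\lambda}\Big(I-\sum_{i\in\mathcal V}C_i\Big).\tag{2}$$

After that, multiplying a commonly known vector by $P^{-1}$ takes one network-wide sum, or $O(D)$ rounds, just as multiplying it by $H$ does.

Fix a failure probability $\delta\in(0,1)$ and let $L=\lceil40\ln(8Nd\kappa/\delta)\rceil$.

**Algorithm 1** Load-Capped Preconditioning (LoCaP)

1. **Initialization:** Set $\lambda=NM$ and $P=2\lambda I$, with $Y$ empty.
2. **while** $\lambda>N\mu$ **do**
3. &emsp;Generate independent $z_1,\dots,z_L\sim\mathcal N(0,P^{-1})$, known to all nodes.
4. &emsp;Each node $i$ computes $s_i=\frac{12}L\sum_{j=1}^L\|z_j\|_{H_i}^2$.
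5. &emsp;Determine $\mathcal S$. If $|\mathcal S|M>\lambda/2$, go to Step 9.
6. &emsp;Each node $i\notin\mathcal S$ with $s_i>0$ makes $\lceil Ls_i\rceil$ independent trials. With probability $Ls_i/\lceil Ls_i\rceil$, a trial emits a vector drawn from $\mathcal N(0,H_i/(Ls_i))$.
7. &emsp;Halve $\lambda$. Replace $Y$ by the matrix of newly emitted vectors, and install $P=YY^T+2\lambda I$.
8. **end while**
9. Run conjugate gradients on $Hx=b$ from $x=0$ with preconditioner $P$.

Table I compares the resulting round counts with the classical ones.

**TABLE I.** Rounds for a $\frac12$-solution, up to logarithmic factors

| Method | Star | Grid | $d=\kappa=N$ (star, grid) |
|---|---|---|---|
| Accelerated gradients | $\sqrt\kappa$ | $\sqrt{N\kappa}$ | $N^{1/2},\ N$ |
| Hessian exchange | $d$ | $\sqrt N+d$ | $N,\ N$ |
| LoCaP | $1+(\kappa d/N)^{1/3}$ | $\sqrt N+\kappa^{1/4}\sqrt d$ | $N^{1/3},\ N^{3/4}$ |

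## IV. Convergence Analysis

### A. Convergence Rate

We first show that silencing does not spoil the preconditioner.

**Lemma 1.** *Suppose Assumption 1 holds. With probability at least $1-\delta$, the following hold throughout Algorithm 1:*

*(a) Initially and after each pass of the loop, $\frac12(H+\lambda I)\preceq P\preceq3(H+\lambda I)$.*

*(b) $\sum_is_i\le36d$, and $s_i\le36\operatorname{rank}(H_i)$ for all $i$.*

*(c) Each pass emits at most $72Ld$ vectors. On the grid, at most $2LBq$ of them come from any dyadic square of side $q$.*

*Proof.* See Appendix A. □

Let $\beta=\lfloor36d/B\rfloor$ on the star and $\beta=\lfloor36d/B\rfloor^2$ on the grid.

**Lemma 2.** *Algorithm 1 has a coordinate-free implementation in which, on the event of Lemma 1, each pass has $|\mathcal S|\le\beta$ and takes $O(LD+L^3B)$ rounds.*

*Proof.* See Appendix B. □

On the grid, no node needs to receive all of $Y$. The Gram matrix of the sketch is formed and inverted across the network.

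**Theorem 1.** *Suppose Assumption 1 holds and $\mathcal G$ is a star or a square grid. Let $B\ge1$ and $\epsilon\in(0,1)$. With probability at least $1-\delta$, LoCaP gives all nodes an $\epsilon$-solution within*

$$O\Big(L^2D+L^4B+D\sqrt{1+\beta\kappa/N}\,\log\frac2\epsilon\Big)\tag{3}$$

*rounds.*

*Proof.* See Appendix C. □

### B. Parameter Selection

Take $\epsilon$ and $\delta$ constant. The following choices cover all regimes.

*1) Grid:* The last term of (3) is $O(\sqrt N+d\sqrt\kappa/B)$. The choice $B=\kappa^{1/4}\sqrt d$ gives $\tilde O(\sqrt N+\kappa^{1/4}\sqrt d)$ rounds.

*2) Star:* The choice $B=1+(\kappa d/N)^{1/3}$ gives $\tilde O(B)$ rounds.

*3) Extreme regimes:* The choice $B=37d$ gives $\beta=0$ and $\tilde O(D+d)$ rounds. Skipping the loop gives $O(D\sqrt\kappa)$ rounds.

*4) Low rank on the grid:* Suppose every $H_i$ has rank at most $p$. By Lemma 1(b), a square of side $q$ has total score at most $36\min\{pq^2,d\}\le36q\sqrt{pd}$. With $B=36\sqrt{pd}$, no node is silenced, so the proof of Theorem 1 applies with $\beta=0$. Since $H\succ0$ forces $d\le pN$, the round count is

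$$\tilde O(\sqrt N+\sqrt{pd})\le\tilde O(pD).$$

Here $\kappa$ enters only through logarithms.

For nonquadratic costs, LoCaP can be used inside the inexact damped Newton method of [7].

**Proposition 1.** *Let $f=\sum_if_i$ have a minimum $f^\star$, where $0\preceq\nabla^2f_i\preceq MI$. Suppose $f$ is standard self-concordant on $\mathbb R^d$ and $\nabla^2f\succeq N\mu I$ on $\{f\le f(x^0)\}$. Let*

$$x^{k+1}=x^k-\frac{v^k}{1+\|v^k\|_{\nabla^2f(x^k)}},$$

*where $v^k$ is a $\frac12$-solution returned by LoCaP for Example 1 at $x^k$. Then, for $\epsilon\in(0,1)$, $f(x^k)-f^\star\le\epsilon$ after $O(f(x^0)-f^\star+\log(2/\epsilon))$ steps.*

*Proof.* See Appendix C. □

## V. Lower Bound and Optimality

The next theorem makes a dichotomy precise. Two distant groups of nodes must either interact as often as an accelerated gradient method does, or pass $\Omega(d)$ vectors through their boundaries.

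**Theorem 2.** *Let $\mathcal G$ be any connected graph, and let $\mathcal A,\mathcal B\subset\mathcal V$ be nonempty sets at distance $\Delta\ge2$. Put $a=\min\{|\mathcal A|,|\mathcal B|\}$ and $\gamma=|\partial\mathcal A|+|\partial\mathcal B|$. For all $d\ge1$ and $\kappa\ge1$, the coordinate-free complexity satisfies*

$$T^\star\ge\max\Big\{D,\ c\min\Big\{\Delta\sqrt{\frac{\kappa a}N},\ \frac d\gamma\Big\}\Big\}.\tag{4}$$

*This remains true if messages may contain arbitrarily many scalars and every $H_i$ is promised to satisfy $H_i\succeq\mu I$.*

*Proof.* See Appendix D. □

Optimizing over the two sets gives our main result.

**Theorem 3.** *Define*

$$\Phi=\begin{cases}\sqrt N+\min\{\sqrt{N\kappa},\ \kappa^{1/4}\sqrt d,\ d\}&\text{on a square grid},\\[2pt] 1+\min\{\sqrt\kappa,\ (\kappa d/N)^{1/3},\ d\}&\text{on a star}.\end{cases}$$

*For all $d\ge1$ and $\kappa\ge1$, the coordinate-free complexity of problem (1) satisfies*

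$$c\,\Phi\le T^\star\le C\,\Phi\log^4(2Nd\kappa).$$

*Moreover, let $\mathcal G$ join those pairs of $N$ independent uniform points of the unit square that are within distance $\sqrt{C_0\ln N/N}$, where $C_0$ is a fixed, sufficiently large constant. With probability tending to one as $N\to\infty$, $T^\star=\tilde\Theta(\Phi)$ with the grid value of $\Phi$.*

*Proof.* See Appendix E. □

On a path, taking the outer thirds in (4) gives $T^\star=\Omega(N+\min\{N\sqrt\kappa,d\})$, which the two classical methods already attain. The intermediate regime therefore depends on how boundaries grow with volume. A worst-case bound stated only in terms of the diameter cannot detect it.

## VI. Conclusion

We have determined, up to logarithmic factors, the coordinate-free round complexity of a Newton step with vector messages on grids, stars and sparse planar random geometric graphs. Over a polynomially wide range of parameters, a sketch fitted to the cuts of the network outperforms both acceleration and Hessian exchange. Our lower bound does not cover coordinatewise encodings, and our upper bound uses exact arithmetic and a known topology. Removing these restrictions, and finding the complexity on other graphs, remain open.

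## Appendix

### A. Proof of Lemma 1

We use the following form of the matrix Bernstein inequality.

**Lemma 3.** *Let $X_j\succeq0$ be independent random $r\times r$ matrices with $\sum_j\mathbb EX_j\preceq I$ and $\mathbb EX_j^k\preceq(2k-1)!!\,L^{1-k}\,\mathbb EX_j$ for all $k\ge2$. Then $\|\sum_j(X_j-\mathbb EX_j)\|\le\frac12$ with probability at least $1-2re^{-L/40}$.*

*Proof.* Let $\sigma=\pm L/10$. Since $(2k-1)!!\le2^{k-1}k!$, expanding the exponential gives

$$\log\mathbb Ee^{\sigma X_j}\preceq\mathbb Ee^{\sigma X_j}-I\preceq(\sigma+|\sigma|/4)\,\mathbb EX_j.$$

Independent symmetric matrices $A_j$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_jA_j)\le\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{A_j})$ [17, Lemma 3.4]. Apply this to the matrices $\sigma X_j$ together with the constant matrix $-\sigma\sum_j\mathbb EX_j$. The right-hand side is at most $re^{|\sigma|/4}$. Markov's inequality then bounds each tail by $re^{-|\sigma|/4}$. □

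For $y\sim\mathcal N(0,\Sigma)$, Minkowski's inequality gives $\mathbb E\|y\|^{2k}\le(2k-1)!!(\operatorname{tr}\Sigma)^k$. Hölder's inequality, applied to each quadratic form, then yields

$$\mathbb E(yy^T)^k\preceq(2k-1)!!\,(\operatorname{tr}\Sigma)^{k-1}\Sigma.\tag{5}$$

Statement (a) holds initially because $H\preceq NMI$. Suppose it holds at the start of a pass, and condition on the past. Put

$$A=H+\lambda I,\qquad A'=H+\tfrac\lambda2I,\qquad t_i=\operatorname{tr}(P^{-1}H_i).$$

If $t_i=0$, then $H_i=0$ and $s_i=0$. Otherwise, apply Lemma 3 to the scalars $\|z_j\|_{H_i}^2/(Lt_i)$. Except with probability $2Ne^{-L/40}$, we obtain $6t_i\le s_i\le18t_i$ for all $i$. Since $A/2\preceq P\preceq6A'$,

$$\operatorname{tr}(A'^{-1}H_i)\le s_i\le36\operatorname{tr}(A^{-1}H_i).\tag{6}$$

This proves (b), because $H_i\preceq H\preceq A$.

Now condition also on the scores, and suppose Step 6 is reached. Let $H_0=\sum_{i\notin\mathcal S}H_i$. The test in Step 5 gives $H-\frac\lambda2I\preceq H_0\preceq H$.

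To each trial associate the matrix $A'^{-1/2}yy^TA'^{-1/2}$ if it emits $y$, and zero otherwise. The means of these matrices sum to $A'^{-1/2}H_0A'^{-1/2}\preceq I$. By (5) and (6), Lemma 3 applies. Except with probability $2de^{-L/40}$,

$$-\tfrac12A'\preceq YY^T-H_0\preceq\tfrac12A'.$$

Hence the new preconditioner, $YY^T+\lambda I$ in terms of the old $\lambda$, lies between $A'/2$ and $3A'$. This proves (a).

The expected number of emitted vectors is at most $36Ld$. In a dyadic square of side $q$ it is at most $LBq$, since an overloaded square emits nothing. A sum of independent Bernoulli variables with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. There are fewer than $2N$ dyadic squares, so (c) fails with probability at most $(2N+1)e^{-L/3}$.

There are at most $\lceil\log_2\kappa\rceil\le\kappa$ passes. The total failure probability is therefore at most $8Nd\kappa e^{-L/40}\le\delta$.

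### B. Proof of Lemma 2

On the star, $|\mathcal S|\le\beta$ follows from Lemma 1(b). On the grid, the maximal overloaded squares are disjoint. Their sides $q_j$ satisfy $B\sum_jq_j\le36d$, so

$$|\mathcal S|=\sum_jq_j^2\le\Big(\sum_jq_j\Big)^2\le\beta.$$

Each vector in Step 3 is generated as $P^{-1}(Y\xi+\sqrt{2\lambda}\,\xi')$, with $\xi,\xi'$ standard Gaussian. The node that emitted a column of $Y$ draws the corresponding entry of $\xi$. Step 3 thus takes $O(LD)$ rounds. Step 5 takes $O(D)$ rounds, since on the grid the sums over all squares of side $q$ are formed in parallel in $O(q)$ rounds.

On the star, all emitted vectors reach the center in $O(LB)$ rounds, and the center inverts $P$. It remains to install $P$ on the grid.

*Spreading the vectors.* For $q=1,2,4,\dots,\ell$, we arrange the vectors emitted in each dyadic square of side $q$ as follows. They are numbered from zero, and vector $k$ is stored in row $k\bmod q$ and column $\lfloor k/q\rfloor\bmod q$ of that square.

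To pass from $q$ to $2q$, concatenate the four lists. Split each old list into batches of at most $q^2$ consecutive vectors. Within a batch, the sources are distinct and so are the destinations. Greedy row-column routing delivers such a partial permutation in $O(q)$ rounds [12, Sec. 1.7]. By Lemma 1(c), there are at most $4+4LB/q$ batches. All stages together take $O(\ell+LB\log\ell)$ rounds.

*Forming the Gram matrix.* Let $n$ be the number of vectors. If $n=0$, take all $C_i=0$. Otherwise, pad with zero vectors so that each row holds $w=\lceil n/\ell\rceil=O(LB)$ vectors, and let $Y_j$ consist of those in row $j$.

Share $Y_j$ along row $j$, and then along column $j$. With pipelining, this takes $O(w+\ell)$ rounds. Node $(j,k)$ now holds $Y_j$ and $Y_k$, and computes block $(j,k)$ of $K=Y^TY+2\lambda I\succ0$.

*Inverting it.* Call the transmission of one block over each link a block step. On a $q\times q$ subgrid, moving a quadrant or multiplying two block matrices takes $O(q)$ block steps, by pipelining along rows and columns. The Schur complement formula reduces an inversion to two half-size inversions and a constant number of these operations. Hence $K^{-1}$ is computed in $O(\ell\log\ell)$ block steps.

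A block step takes $\lceil w^2/d\rceil$ rounds. Either $w=1$, or $w\ell\le2n\le144Ld$. In both cases $\ell\lceil w^2/d\rceil=O(\ell+L^2B)$. Since $\log\ell\le L$, the inversion takes $O(L\ell+L^3B)$ rounds. By the Woodbury identity, (2) holds with

$$C_{(j,k)}=Y_j[K^{-1}]_{jk}Y_k^T.$$

Finally, a sample in Step 6 is a multiple of $H_i^{1/2}$ applied to a private Gaussian vector. All other vectors arise from linear combinations and products with the $H_i$. All transmitted scalars are functions of inner products and scalar randomness. The implementation is therefore coordinate-free.

### C. Proofs of Theorem 1 and Proposition 1

By Lemma 2, the loop takes $O(L^2D+L^4B)$ rounds. On exit, $\lambda\le\max\{N\mu,2\beta M\}$. Lemma 1(a) then gives

$$\tfrac12H\preceq P\preceq6(1+\beta\kappa/N)H.$$

Preconditioned conjugate gradients therefore produce an $\epsilon$-solution in $O(\sqrt{1+\beta\kappa/N}\log(2/\epsilon))$ iterations. Each takes $O(D)$ rounds, which proves Theorem 1.

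For Proposition 1, let $\nu=\|x^\star\|_H$ be the Newton decrement at $x^k$, and let $\hat\nu=\|v^k\|_H$. A conjugate gradient iterate is an $H$-orthogonal projection of $x^\star$. Thus $b^Tv^k=\hat\nu^2$ and $\frac34\nu^2\le\hat\nu^2\le\nu^2$.

Self-concordance gives $f(x^k-\alpha v^k)\le f(x^k)-\alpha\hat\nu^2-\alpha\hat\nu-\ln(1-\alpha\hat\nu)$ for $0\le\alpha\hat\nu<1$. It also gives $f(x^k)-f^\star\le\nu^2$ for $\nu\le0.68$ [18, Sec. 9.6]. Hence each step decreases $f$ by at least

$$\hat\nu-\ln(1+\hat\nu)\ge\frac{\hat\nu^2}{2(1+\hat\nu)}.$$

This is at least $1/16$ if $\nu>1/2$, and at least $(f(x^k)-f^\star)/4$ otherwise. The claim follows.

### D. Proof of Theorem 2

Consider a coordinate-free algorithm that succeeds in $T$ rounds with probability at least $2/3$.

First, $T\ge D$. Indeed, let every $H_i=\mu I$, and give one end of a diameter the only nonzero $b_i$. Reversing its sign reverses $x^\star$, and the two sets of $\frac12$-solutions are disjoint. The other end cannot distinguish these instances in fewer than $D$ rounds.

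Put

$$n=\lfloor d/4\rfloor,\qquad t=\min\Big\{\frac n{400},\ \frac14\sqrt{\frac{\kappa a}N}\Big\}.$$

If $t\le1$, then (4) follows from $T\ge D\ge\Delta$. If $t>1$ and $8T\gamma>n/400$, then $T\ge cd/\gamma$. We may thus assume

$$t>1,\qquad 8T\gamma\le n/400.\tag{7}$$

It suffices to prove $t\le CT/\Delta$.

**Step 1: The instance.** Identify $4n$ of the coordinates with $\mathbb C^n\oplus\mathbb C^n$, and write their part of a vector as $(u,v)$. On the remaining coordinates, every $H_i$ equals $\mu I$ and every $b_i$ vanishes. All rotations below fix those coordinates, so we treat them as extra scalars and omit them.

Let $g,h$ be independent Haar unitary $n\times n$ matrices. Define $\theta\in(0,1)$ by $1-\theta^2=1/t$, and let

$$w=\frac{N\mu\theta}{a(1-\theta)^2}\le\frac{4t^2N\mu}a\le\frac M4.$$

Every node has the cost $\frac\mu2\|x\|^2$. We add $\frac w2\|v-gu\|^2$ at $a$ nodes of $\mathcal A$, and $\frac w2\|u-hv\|^2$ at $a$ nodes of $\mathcal B$. Since $t>1$ implies $\kappa\ge2$, we have $\mu I\preceq H_i\preceq(\mu+2w)I\preceq MI$.

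Define the unitary map $V(u,v)=(hv,gu)$. Then

$$H=\frac{N\mu}{(1-\theta)^2}(I-\theta V)(I-\theta V^*).$$

Choose a node $o\notin\mathcal A\cup\mathcal B$ and a unit vector $e=(e_1,0)$. Set $b_o=N\mu e/(1-\theta)^2$, and let all other $b_i$ be zero. Put

$$R=(I-\theta V)^{-1},\qquad z=Re.$$

If the output $y$ of node $o$ is a $\frac12$-solution, then

$$\|\hat y-z\|\le\tfrac12\|z\|,\qquad\text{where }\hat y=(I-\theta V^*)y.\tag{8}$$

We need two moment bounds for

$$Q=R+R^*-I=\frac1tR^*R=\sum_{k\in\mathbb Z}\theta^{|k|}V^k.$$

Odd powers of $V$ contribute nothing to $\operatorname{tr}Q$ or to $\langle e,Qe\rangle$. Also $V^2=\operatorname{diag}(hg,gh)$, and $U=hg$ is Haar. Different powers of $U$ are uncorrelated, by phase invariance. For $k\ge1$, we have $\mathbb E|\operatorname{tr}U^k|^2=\min\{k,n\}$ [19]. Conjugation invariance then gives

$$\mathbb E|\langle e_1,U^ke_1\rangle|^2=\frac{n+\min\{k,n\}}{n(n+1)}\le\frac2n.$$

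Using $\sum_{k\ge1}\theta^{4k}\le t\le n/400$, we obtain

$$\mathbb E(\operatorname{tr}Q)^2\le12n^2,\qquad\mathbb E\big(\langle e,Qe\rangle-1\big)^2\le\frac{4t}n\le\frac1{100}.\tag{9}$$

**Step 2: A public record.** Let $X_{\mathcal A}$ consist of $g$ and the randomness of the nodes in $\mathcal A$. Define $X_{\mathcal B}$ likewise with $h$. Initially, the record contains the randomness of all other nodes.

We add to the record every message that crosses $\partial\mathcal A$ or $\partial\mathcal B$, in either direction. With each vector $(u,v)$ crossing $\partial\mathcal A$, we also record $gu$ and $g^*v$. With each one crossing $\partial\mathcal B$, we record $hv$ and $h^*u$.

Divide the rounds into phases of length $\Delta-1$. Nothing sent by $\mathcal B$ during a phase can affect a message entering $\mathcal A$ in that phase, and conversely. We may therefore record each phase in two *blocks*: first all items of $\mathcal A$ in chronological order, and then all items of $\mathcal B$. A block of $\mathcal A$ is a function of $X_{\mathcal A}$ and the preceding record, and similarly for $\mathcal B$.

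In one last phase, we treat $y$ as a message entering both sets. The final record then determines $\hat y$. Since $T\ge\Delta$, there are at most $8T/\Delta$ blocks.

Let $\mathcal F$ denote the record at some point. It determines $g$ on a subspace $S$, namely the complex span of the vectors $u$ and $g^*v$ recorded for $\mathcal A$. Similarly, it determines $h$ on a subspace $S'$.

**Lemma 4.** *Given $\mathcal F$, the variables $X_{\mathcal A}$ and $X_{\mathcal B}$ are independent. The maps $g:S^\perp\to(gS)^\perp$ and $h:S'^\perp\to(hS')^\perp$ are Haar distributed.*

*Proof.* Each new item depends only on the preceding record and one of the two variables. This preserves conditional independence.

A pair of unitaries $(O_1,O_2)$ acts on vectors by $(u,v)\mapsto(O_1u,O_2v)$. It acts on $X_{\mathcal A}$ by rotating the Gaussian vectors and sending $g$ to $O_2gO_1^*$. Let $\mathbb G$ be the group of pairs that fix $S\oplus gS$ pointwise. We show by induction that the conditional law of $X_{\mathcal A}$ is $\mathbb G$-invariant. This is true initially, and items of $\mathcal B$ do not change that law.

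We use the following fact. If a compact group preserves the law of $X$ and $\psi$ is equivariant, then the law of $X$ given $\psi(X)$ is almost surely invariant under the stabilizer of $\psi(X)$. To see this, replace $X$ by $OX$, where $O$ is an independent Haar element. Given $X$ and $O\psi(X)$, the element $O$ is uniform on a coset of the stabilizer of $O\psi(X)$.

The group $\mathbb G$ fixes every message that has entered $\mathcal A$. By Definition 1, a new outgoing message, together with its two additional recorded vectors, is thus a $\mathbb G$-equivariant function of $X_{\mathcal A}$. Its stabilizer is the updated group, and the fact applies.

A new incoming message $(u,v)$ is determined by the preceding record. Pass to the subgroup of $\mathbb G$ that fixes it, and apply the fact to $(g^*v,gu)$. Again the stabilizer is the updated group.

Invariance under all unitaries of $(gS)^\perp$ gives the Haar law of $g$. The argument for $h$ is the same. □

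Write $V=Z+g'+h'$, where $g'$ and $h'$ are the two unrevealed parts, extended by zero. The revealed part $Z$ is a partial isometry. By (7),

$$\operatorname{rank}Z\le2(2T\gamma+2)\le n/400.\tag{10}$$

Given $\mathcal F$, the laws of $g'$ and $h'$ are invariant under independent scalar phases. Expanding $R$ as a power series therefore gives

$$R_0:=\mathbb E[R\mid\mathcal F]=(I-\theta Z)^{-1},\qquad\mathbb E[R\mid\mathcal F,X_{\mathcal A}]=(I-\theta Z-\theta g')^{-1}.\tag{11}$$

**Step 3: Progress in one block.** The vector $z$ has mean square norm $t$. We show that a block reveals only a constant amount of it.

**Lemma 5.** *Each block increases $\mathbb E\|\mathbb E[z\mid\mathcal F]\|^2$ by at most an absolute constant.*

*Proof.* Consider a block of $\mathcal A$; the other case is symmetric. Let $\mathcal F$ be the record before it, and put

$$m=\mathbb E[z\mid\mathcal F],\qquad m'=\mathbb E[z\mid\mathcal F,X_{\mathcal A}].$$

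The block is a function of $(\mathcal F,X_{\mathcal A})$, so the increase is at most $\mathbb E\|m'-m\|^2$.

Let $\mathcal I=S^\perp\oplus0$ and $\mathcal O=0\oplus(gS)^\perp$. These spaces are orthogonal, and both have dimension $p\ge399n/400$. The map $g':\mathcal I\to\mathcal O$ is Haar. Moreover, $Z$ vanishes on $\mathcal I$, and its range is orthogonal to $\mathcal O$. With $\Pi$ the projection onto $\mathcal I$, define

$$W=R_0|_{\mathcal O},\qquad J=\theta\,\Pi W,\qquad\eta=\Pi m,\qquad\phi=g'm'.$$

By (11),

$$m'=m+\theta W\phi,\qquad\phi=g'(\eta+J\phi).\tag{12}$$

*Bounds on $\eta$ and $W$.* Since $\theta Zm=m-e$,

$$\|\eta\|^2\le\|m\|^2-\|Zm\|^2\le\|m\|^2-\|m-e\|^2=\mathbb E[\langle e,Qe\rangle\mid\mathcal F].\tag{13}$$

The projection onto $\mathcal O$ is at most $I-\theta^2ZZ^*$, and $R_0(I-\theta^2ZZ^*)R_0^*=R_0+R_0^*-I$. Hence

$$\|W\|_F^2\le\mathbb E[\operatorname{tr}Q\mid\mathcal F].\tag{14}$$

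*Bound on the feedback term.* For $\zeta\in\mathcal O$, the vector $x=W\zeta$ has the orthogonal decomposition $x=\zeta+\theta Zx$. Therefore

$$\|\Pi x\|^2\le\|x\|^2-\|Zx\|^2\le\|\zeta\|^2,\qquad\Pi x=\theta\,\Pi Zx.$$

It follows that $\|J\|\le\theta$ and, by (10), that $r:=\operatorname{rank}J\le n/400$.

Let $E=(I-g'J)^{-1}$, acting on $\mathcal O$. We always have $\|E\|\le1/(1-\theta)\le2t\le n$. Let $\Pi_1$ and $\Pi_2$ project onto the ranges of $J$ and $J^*$, respectively. Then $\|(g'J)^k\|\le\|\Pi_2g'\Pi_1\|^{k-1}$ for $k\ge1$. Thus $\|E\|\le3$ whenever $\|\Pi_2g'\Pi_1\|\le1/2$.

For fixed unit vectors $x\in\mathcal I$ and $x'\in\mathcal O$, the probability that $|\langle x',g'x\rangle|>1/4$ is $(15/16)^{p-1}$. Take $\frac14$-nets of the unit spheres of the two ranges, each of size at most $9^{2r}$. The operator norm is at most twice the maximum over these nets. Since $n>400$,

$$\Pr\big(\|\Pi_2g'\Pi_1\|>\tfrac12\mid\mathcal F\big)\le9^{4r}(15/16)^{p-1}\le e^{-n/25}.$$

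Consequently,

$$\mathbb E[\|E\|^4\mid\mathcal F]\le81+n^4e^{-n/25}\le C.\tag{15}$$

*Bound on the variance.* With the Frobenius metric, the Laplacian on the unitary group $\mathrm U(p)$ has the Casimir eigenvalues

$$\sum_jk_j^2+\sum_{i<j}(k_i-k_j),\qquad k_1\ge\dots\ge k_p\ \text{integers}.$$

Every nonzero eigenvalue is at least $p$. Hence any smooth vector-valued function $F$ satisfies the Poincaré inequality

$$\mathbb E\|F-\mathbb EF\|^2\le\frac1p\,\mathbb E\sum_\xi\|\partial_\xi F\|^2.$$

Here $\xi$ ranges over an orthonormal basis of the skew-Hermitian matrices, and $\partial_\xi$ differentiates along $g'\mapsto\exp(s\xi)g'$.

Differentiating (12) gives $\partial_\xi m'=\theta WE\xi\phi$, and (12) also gives $\phi=Eg'\eta$. The matrices $\xi$ form a complex orthonormal basis of all $p\times p$ matrices, so

$$\sum_\xi\|\partial_\xi m'\|^2=\theta^2\|WE\|_F^2\|\phi\|^2\le\|W\|_F^2\,\|E\|^4\,\|\eta\|^2.$$

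Both $W$ and $\eta$ are determined by $\mathcal F$. Combining (13)–(15) with the Cauchy–Schwarz and Jensen inequalities, and then using (9), we conclude that

$$\mathbb E\|m'-m\|^2\le\frac Cn\Big(\mathbb E(\operatorname{tr}Q)^2\;\mathbb E\langle e,Qe\rangle^2\Big)^{1/2}\le C.\qquad\square$$

**Step 4: Conclusion.** Initially $\mathbb E[z\mid\mathcal F]=e$. By Lemma 5, the final conditional mean $\bar m$ satisfies

$$\mathbb E\|\bar m\|^2\le1+CT/\Delta.$$

Let $\omega=\hat y/\|\hat y\|$, with $\omega=0$ if $\hat y=0$. By (8), $\operatorname{Re}\langle\omega,z\rangle\ge\frac{\sqrt3}2\|z\|$ with probability at least $2/3$. In all cases, this quantity is at least $-\|z\|$.

Since $\|z\|^2/t=\langle e,Qe\rangle$, (9) gives $\mathbb E\big|\|z\|/\sqrt t-1\big|\le1/10$. As $\omega$ is determined by the final record,

$$\mathbb E\|\bar m\|\ge\mathbb E\operatorname{Re}\langle\omega,z\rangle\ge\Big(\frac{\sqrt3}3-\frac13-\frac1{10}\Big)\sqrt t\ge\frac{\sqrt t}8.$$

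Hence $t\le64(1+CT/\Delta)$. Since $T\ge\Delta$, this proves $t\le CT/\Delta$, and therefore (4).

### E. Proof of Theorem 3

The upper bounds follow from Cases 1–3 of Section IV-B.

On the star, let $\mathcal A$ and $\mathcal B$ be disjoint sets of $a$ leaves. Then (4) gives

$$T^\star\ge c\min\{\sqrt{\kappa a/N},\ d/a\}.$$

Take the integer $a\in[1,(N-1)/2]$ closest to $(d^2N/\kappa)^{1/3}$. Together with $T^\star\ge D$, this gives $T^\star\ge c\Phi$.

On the grid, let $\mathcal A$ and $\mathcal B$ be squares of side $q$ in opposite corners, where $1\le q\le\max\{1,\ell/3\}$. Then $a=q^2$, $\gamma=4q$ and $\Delta\ge\max\{2,2\ell/3\}$. Hence

$$T^\star\ge c\min\{q\sqrt\kappa,\ d/q\}.$$

Take the admissible integer $q$ closest to $\sqrt d/\kappa^{1/4}$, and use $T^\star\ge D$ again.

For the geometric graph, let $\rho$ be the connection radius. Divide the unit square into $\ell\times\ell$ cells, where $\ell=\lceil\sqrt5/\rho\rceil$. By Chernoff's inequality, with probability tending to one, every cell contains between $N/(2\ell^2)$ and $2N/\ell^2$ points. Points in the same cell, or in cells sharing a side, are linked. Each link spans $O(1)$ cells, so $D=\Theta(\ell)=\tilde\Theta(\sqrt N)$.

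Let one leader per cell act as a grid node whose Hessian is the sum over its cell. This at most doubles $\kappa$. The leader obtains a product with this Hessian, or a Gaussian sample with this covariance, in two rounds by adding contributions from its cell. The grid upper bound follows.

For the lower bound, let $\mathcal A$ and $\mathcal B$ be opposite corner blocks of $q\times q$ cells, with $1\le q\le\ell/3$. Then $a/N\ge q^2/(2\ell^2)$, $\Delta\ge c\ell$ and $\gamma=O(q\log^2N)$. Thus (4) gives the grid lower bound up to logarithmic factors. □
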